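# On Subset Selection with General Cost Constraints: Tight Guarantees against Bounded-Depth Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian *et al.* [2017] maximize a monotone objective with submodularity ratio $\alpha_f$ under a monotone cost constraint. They guarantee the value $\frac{\alpha_f}{2}(1-e^{-\alpha_f})f(\tilde X)$, where $\tilde X$ is optimal for a reduced budget. When elements share costs, $\tilde X$ can be empty. We improve both the factor and the benchmark under the same assumptions.

We define benchmarks $f(\tilde X)\le \mathrm{OPT}_1\le \mathrm{OPT}_2\le\cdots$, where $\mathrm{OPT}_h$ lets costs be shared along a forest of height $h$. For fixed $h$ and $\varepsilon$, a deterministic polynomial-time algorithm obtains $(1-\varepsilon)(1-e^{-\alpha_f m_h})\mathrm{OPT}_h$, where $m_1=1$ and $m_{h+1}=1-e^{-m_h}$. For every $h$ and $\alpha_f$, this factor is optimal up to $\varepsilon$ among algorithms that evaluate the objective polynomially often. For nested set-up costs with $h$ levels, $\mathrm{OPT}_h$ is the true optimum. For undirected routing costs with free endpoints, our technique gives the ratio $\Omega(\alpha_f/\log^2 n)$ against the true optimum.

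## 1 Introduction

How well a monotone function $f$ can be maximized subject to $c(X)\le B$ depends on how the costs of different elements interact.

**With additive costs:** For submodular $f$, the ratio $1-1/e$ is attainable [Sviridenko, 2004], even with $O(n^2)$ evaluations [Jiang *et al.*, 2026], and it is best possible [Nemhauser and Wolsey, 1978]. Liu and Qian [2025] proved the ratio $0.6174$ for a Pareto optimization method.

**With shared costs:** For arbitrary submodular costs, a polynomial loss in value or budget is unavoidable [Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013]. Structured costs are easier when $f$ is submodular. If elements belong to bins with opening charges, it is NP-hard to beat $1-e^{-(1-1/e)}$ [Rubinstein *et al.*, 2015], and Cellinese *et al.* [2018] approach half of that ratio. Recursive greedy methods handle trees and walks [Charikar *et al.*, 1999; Călinescu and Zelikovsky, 2005; Chekuri and Pál, 2005]. For walks, Belgi and Nutov [2026] give a polynomial-time $O(\log n)$-approximation.

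**With monotone objectives and monotone costs:** Extending [Zhang and Vorobeychik, 2016], Qian *et al.* [2017] proved that the generalized greedy algorithm and their method POMC achieve

$$f(X)\ge \tfrac{\alpha_f}{2}(1-e^{-\alpha_f})\,f(\tilde X).\tag{1}$$

Later evolutionary algorithms reach (1) in polynomial expected time [Bian *et al.*, 2020; 2021]. To our knowledge, it remains the best published guarantee at this level of generality. Its benchmark is weak: the budget is reduced so far that every element of $\tilde X$ could be paid for separately.

We introduce benchmarks $\mathrm{OPT}_h$ in which an element pays only what it can cost once its ancestors in a forest of height $h$ are present. Let

$$m_1=1,\qquad m_{h+1}=1-e^{-m_h}.$$

This sequence decreases, and $m_h\ge 1/h$ because $1-e^{-x}\ge x/(1+x)$.

- For fixed $h$ and $\varepsilon$, a nested greedy algorithm obtains $(1-\varepsilon)(1-e^{-\alpha_fm_h})\mathrm{OPT}_h$ in polynomial time (**Theorem 1**). The exponent does not depend on $\alpha_f$. Depth one already replaces the factor $\alpha_f/2$ in (1) by $1-\varepsilon$. At depth two, the guarantee can be polynomially larger than what POMC finds in polynomial time (**Proposition 1**).
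- The factor $1-e^{-\alpha_fm_h}$ is optimal in the value oracle model for every $h$ and $\alpha_f$ (**Theorem 2**). An exponent linear in $h$ is also necessary (**Proposition 2**).
- For undirected routing costs with free endpoints, we obtain the ratio $\Omega(\alpha_f/\log^2(2K_c))$ against the true optimum, where $K_c$ is the largest size of a set within the budget (**Theorem 3**). This is new only for non-submodular $f$.

Recursive greedy selection and partial enumeration are taken from the work cited above. The new points are the benchmarks, the exact constant at every depth, and an analysis that pays for non-submodularity only once. Applying the submodularity ratio afresh at each level would lose a factor $\alpha_f$ per level.

## 2 Preliminaries

**The General Problem.** Let $|V|=n$. Objectives and costs are monotone and vanish on $\emptyset$. We write $f(A\mid S)=f(A\cup S)-f(S)$ and identify $v$ with $\{v\}$.

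**Definition 1** (Submodularity Ratio [Zhang and Vorobeychik, 2016]). *$\alpha_f$ is the largest $\alpha\in[0,1]$ such that $f(v\mid S)\ge\alpha f(v\mid S')$ whenever $S\subseteq S'$ and $v\notin S'$.*

We assume $\alpha_f>0$ and abbreviate it to $\alpha$. Telescoping gives

$$f(A\mid S)\ge\alpha f(A\mid S')\qquad\text{for all }A\text{ and all }S\subseteq S'.\tag{2}$$

**Definition 2** (The General Problem [Qian *et al.*, 2017]). *Maximize $f(X)$ subject to $c(X)\le B$, given value oracles for $f$ and for a monotone $\hat c$ with $c\le\hat c\le\psi c$.*

Call $X$ *feasible* if $\hat c(X)\le B$. Put

$$K_c=\max\{|X|:c(X)\le B\},\qquad 1-\kappa_c=\min_{v:c(v)>0}\frac{c(v\mid V\setminus v)}{c(v)},\qquad \mu=\alpha_c^2(1-\kappa_c).$$

The set $\tilde X$ in (1) maximizes $f$ subject to

$$c(X)\le \frac{\alpha_{\hat c}\,B\,(1+\mu(K_c-1))}{\psi K_c}.\tag{3}$$

The analysis of POMC assumes that all marginal costs of $\hat c$ are positive, which implies $\alpha_{\hat c}>0$. We assume $\alpha_{\hat c}>0$ only when comparing with $\tilde X$.

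**Bounded-Depth Benchmarks.** The height of a rooted forest is the largest number of nodes on a root-to-leaf path.

**Definition 3** (Depth-$h$ Cost). *Given a rooted forest with node set $Y\subseteq V$, charge each $v\in Y$ the amount*

$$d_v=\max\{\hat c(v\mid Z): Z\subseteq V\text{ contains all proper ancestors of }v\},$$

*and write $d(I)=\sum_{v\in I}d_v$. Let $\hat c_h(Y)$ be the least value of $d(Y)$ over forests of height at most $h$. Define*

$$\mathrm{OPT}_h(b)=\max\{f(Y):\hat c_h(Y)\le b\},\qquad \mathrm{OPT}_h=\mathrm{OPT}_h(B).$$

These quantities occur only in the analysis. Adding elements from the roots downwards shows that $\hat c(H)\le d(H)$ whenever $H$ is closed under taking ancestors. Hence $\hat c_1\ge\hat c_2\ge\cdots\ge\hat c$.

**Lemma 1.** $f(\tilde X)\le\mathrm{OPT}_1$.

*Proof.* For $v\notin Z$ we have $c(v\mid Z)\ge\alpha_c\,c(v\mid V\setminus v)\ge\mu c(v)$. Taking $Z=\emptyset$ gives $\mu\le1$. Thus the right side of (3) is at most $B$, and $|\tilde X|\le K_c$.

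Let $\Sigma=\sum_{v\in\tilde X}c(v)$. Adding the most expensive element first gives $c(\tilde X)\ge(1-\mu)\Sigma/K_c+\mu\Sigma$. By (3), $\Sigma\le\alpha_{\hat c}B/\psi$. In the forest of height one, $d_v\le\hat c(v)/\alpha_{\hat c}\le\psi c(v)/\alpha_{\hat c}$. Therefore $\hat c_1(\tilde X)\le B$. □

**Nested Set-up Costs.** Consider a family of subsets of $V$, called groups, any two of which are disjoint or nested. Suppose that every singleton is a group and that each element lies in at most $h$ groups. Each group has a nonnegative charge, and $c(X)=\hat c(X)$ is the total charge of the groups that meet $X$. We call this a *nested set-up cost with $h$ levels*.

**Lemma 2.** *For such a cost, $\hat c_h=c$. In particular, $\mathrm{OPT}_h$ is the true optimum.*

*Proof.* Order $Y$ arbitrarily, and say that a group is led by its first element in $Y$. Let the parent of $v\in Y$ be the leader of the smallest group that contains $v$ but is not led by $v$. If there is no such group, $v$ is a root.

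The number of groups containing $v$ but not led by $v$ is at most $h-1$, and it strictly decreases from $v$ to its parent. So the height is at most $h$. Each of these groups contains the parent, so $d_v$ is at most the total charge of the groups led by $v$. Summing gives $d(Y)\le c(Y)$. □

**Routing Costs.** Here $V$ is the node set of a given connected undirected graph with nonnegative edge lengths and node costs $c_v$. The cost $c(X)$ is $\sum_{v\in X}c_v$ plus the length of a shortest walk, with free endpoints, that visits $X$.

## 3 The Nested Greedy Approach

The generalized greedy algorithm judges an element by its immediate gain. Our algorithm judges it together with what a shallower greedy run would add after it.

**Algorithm 1: Nested Greedy**

**Input:** $f$, $\hat c$, $B$, a depth $h\ge1$ and $\varepsilon\in(0,1)$.

1. Let $q=\lceil2/\varepsilon\rceil$ and $r=\lceil2q\ln q\rceil$.
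2. Call $\mathrm{Chain}(H,h)$ for every feasible $H$ with $|H|\le h(q+r)$.
3. Return a set $X$ of largest $f$-value among all lists, at all levels of the recursion.

**Procedure** $\mathrm{Chain}(S,j)$, a call of *level* $j$:

1. Start a list containing $S$. If $j=0$, return it.
2. Let $Z$ be the last set in the list. Call $\mathrm{Chain}(Z\cup v,j-1)$ for each $v\in V$ such that $Z\cup v$ is feasible, including $v\in Z$.
3. The *candidates* are the sets $Z'$ in the returned lists with $f(Z')>f(Z)$. If there are none, return the list.
4. Append a candidate of least *price* $\dfrac{\hat c(Z')-\hat c(Z)}{f(Z')-f(Z)}$, and go to step 2.

Every listed set is feasible, and each list is strictly increasing under inclusion. A call therefore executes step 2 at most $n+1$ times. By induction, a call of level $j$ evaluates at most $(n+1)^{2j}$ sets. The whole algorithm evaluates at most $(n+1)^{h(q+r+2)}$ sets.

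## 4 Approximation Guarantee of Nested Greedy

Theorem 1 rests on three lemmas. The first distributes the value of a comparison set $Y$ among its elements. Given an ordering $y_1,y_2,\dots$ of $Y$, define the *weight* of $I\subseteq Y$ at $S\subseteq V$ by

$$w_I(S)=\alpha\sum_{y_i\in I}f\big(y_i\mid S\cup\{y_1,\dots,y_{i-1}\}\big).$$

Weights are nonnegative and additive in $I$, and elements of $S$ have weight zero. An *interval* is a set of consecutive elements of the ordering.

**Lemma 3.** *For every $y\in Y$, every interval $I$ and all $S\subseteq S'$:*

1. $w_y(S)\le f(y\mid S)$.
2. $w_Y(S)\ge\alpha(f(Y)-f(S))$, *with equality for $S=\emptyset$.*
3. $w_I(S')\ge w_I(S)-(f(S')-f(S))$.
4. $w_{Y\setminus I}(S)\ge w_{Y\setminus I}(\emptyset)-f(S)$.

*Proof.* Part 1 follows from (2), and part 2 from $w_Y(S)=\alpha f(Y\mid S)$. Let $P$ be the set of elements preceding $I$, so that $w_I(S)=\alpha f(I\mid S\cup P)$. Monotonicity and (2) give

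$$w_I(S)-w_I(S')\le\alpha f(S'\mid S\cup P)\le f(S'\mid S),$$

which is part 3. Using (2) twice,

$$w_I(S)-w_I(\emptyset)=\alpha\big[f(S\mid P\cup I)-f(S\mid P)\big]\le\alpha(1-\alpha)f(S\mid P\cup I)\le(1-\alpha)f(S).$$

Subtracting this from $w_Y(S)-w_Y(\emptyset)\ge-\alpha f(S)$ proves part 4. □

Parts 1 and 3 contain no factor $\alpha$. They are the only parts used inside the recursion, which is why the loss does not accumulate.

Now fix a forest of height at most $h$ on $Y$ with $d(Y)\le B$, and order $Y$ in preorder. A *subtree* $T$ is a node together with all its descendants, so it is an interval. Let $\lambda(T)$ be the largest charge of a root-to-leaf path in $T$. Say that $S$ *supports* $T$ if $S$ contains all proper ancestors of the root of $T$.

If $U$ is a disjoint union of subtrees and $w_U(S)>0$, then by averaging one of these subtrees satisfies

$$w_T(S)>0\quad\text{and}\quad \frac{d(T)}{w_T(S)}\le\frac{d(U)}{w_U(S)}.\tag{4}$$

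The next lemma says that a call makes a cheap step unless the budget stops it. In that case it gives a lower bound on the final output $X$.

**Lemma 4.** *Let $S$ be in the list of a call of level at least $j\ge1$. Suppose $S$ supports a subtree $T$ of height at most $j$ with $W=w_T(S)>0$, and let $\pi\ge d(T)/(m_jW)$. Then at least one of the following holds:*

*(a) $S$ has a successor in the list, at price at most $\pi$;*

*(b) $\hat c(S)+\lambda(T)+\pi\,(f(X)-f(S))>B$.*

*Proof.* We use induction on $j$. Assume that (b) fails, and let $u$ be the root of $T$. Since $\hat c(u\mid S)\le d_u\le\lambda(T)$ and $f(X)\ge f(S)$, the set $S\cup u$ is feasible.

Let $Z_0=S\cup u,Z_1,\dots$ be the list returned by the corresponding subcall. Put $g_i=f(Z_i)-f(S)$ and $s_i=\hat c(Z_i)-\hat c(S)$. It suffices to find $i$ with $g_i>0$ and $s_i\le\pi g_i$.

If $T=\{u\}$, Lemma 3(1) gives $g_0\ge W$, and $s_0\le d_u\le\pi W\le\pi g_0$. This covers $j=1$.

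Otherwise let $U=T\setminus u$, the union of the child subtrees. Since $u\in Z_i$, Lemma 3(3) gives

$$w_U(Z_i)=w_T(Z_i)\ge W-g_i.\tag{5}$$

For $0\le x<W$, put $p(x)=d(U)/(m_{j-1}(W-x))$. Call $x\ge0$ *cheap* if $x<W$ and $p(x)\le\pi$. The cheap numbers form an interval, which contains $0$ because $m_j\le m_{j-1}$. Let $\bar p(x)=p(x)$ for cheap $x$, and $\bar p(x)=\pi$ otherwise. Then $\bar p$ is nondecreasing, $\bar p\le\pi$, and $\bar p\le p$ on $[0,W)$.

Consider the inequality

$$s_i\le d_u+\int_0^{g_i}\bar p(x)\,dx.\tag{6}$$

It holds for $i=0$. Suppose it holds for $i$ and that $g_i$ is cheap. By (4) and (5), the induction hypothesis applies to $Z_i$ and some child subtree $T'$, with price $p(g_i)$. Its alternative (b), together with $s_i\le d_u+\pi g_i$, would give

$$B<\hat c(S)+d_u+\pi g_i+\lambda(T')+\pi(f(X)-f(Z_i))\le\hat c(S)+\lambda(T)+\pi(f(X)-f(S)).$$

This contradicts our assumption. So $Z_{i+1}$ exists and $s_{i+1}-s_i\le\bar p(g_i)(g_{i+1}-g_i)$, which proves (6) for $i+1$.

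The list is finite, so (6) holds for some $i$ with $g_i$ not cheap. In particular, $g_i>0$. The function $\pi-\bar p$ is nonnegative and vanishes beyond $g_i$. Hence

$$\pi g_i-s_i\ge\int_0^{m_jW}(\pi-p(x))\,dx-d_u=\pi m_jW-\frac{d(U)}{m_{j-1}}\ln\frac1{1-m_j}-d_u.$$

The logarithm equals $m_{j-1}$, so the right side is $\pi m_jW-d(T)\ge0$. □

**Lemma 5.** *Let $H\subseteq Y$ be closed under ancestors, with $|H|\le h(q+r)$. Let $U$ be a disjoint union of subtrees $T$, each supported by $H$ and satisfying $\lambda(T)\le\theta$. Suppose that, for some $a,\beta>0$ and $G\ge0$,*

$$B-d(H)-\theta\ge\beta\,d(U)\qquad\text{and}\qquad w_U(Z)\ge a(G-f(Z))\ \text{ for all }Z\supseteq H.$$

*Then $f(X)\ge(1-e^{-am_h\beta})G$.*

*Proof.* We may assume $f(X)<G$. Since $\hat c(H)\le d(H)\le B$, the algorithm calls $\mathrm{Chain}(H,h)$. Let $Z_0=H,Z_1,\dots$ be its list, and put $p(x)=d(U)/(am_h(G-x))$.

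By (4), Lemma 4 applies to each $Z_i$ with price $p(f(Z_i))$. Alternative (a) fails at the end of the list. Take the first index at which it fails, and combine (b) there with (a) at all earlier indices. Since $p$ is nondecreasing,

$$B<d(H)+\theta+\int_0^{f(X)}p(x)\,dx.$$

Thus $\beta\,d(U)<\frac{d(U)}{am_h}\ln\frac{G}{G-f(X)}$. This forces $d(U)>0$, and the claim follows. □

**Theorem 1.** *For the problem in Definition 2, Algorithm 1 evaluates $(n+1)^{O(h\varepsilon^{-1}\log(2/\varepsilon))}$ sets and returns a feasible $X$ such that, for every $\sigma\in[1,1/m_h]$,*

$$f(X)\ge(1-\varepsilon)\big(1-e^{-\alpha_fm_h\sigma}\big)\,\mathrm{OPT}_h(B/\sigma).$$

*The same $X$ satisfies this bound for every smaller depth. In particular,*

$$f(X)\ge(1-\varepsilon)(1-e^{-\alpha_f})f(\tilde X).$$

*Proof.* Choose $Y$ and its forest so that $f(Y)=\mathrm{OPT}_h(B/\sigma)$ and $\sigma d(Y)\le B$. Put $\tau=m_h\sigma\le1$. As in [Kulik *et al.*, 2013], we guess the valuable part of $Y$ and may discard an expensive part of little value.

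Let $H_0$ consist of the nodes whose subtree $T$ has $w_T(\emptyset)>\alpha f(Y)/q$. This set is closed under ancestors. By Lemma 3(2), it has at most $q$ nodes at each depth.

For $i=1,\dots,r$, let $Q_i$ be a root-to-leaf path of largest charge in the forest on $Y\setminus H_{i-1}$, and put $H_i=H_{i-1}\cup Q_i$. If that forest is empty, take $Q_i=\emptyset$. Each $H_i$ is closed under ancestors and has at most $h(q+r)$ nodes. Write $D_i=d(Y\setminus H_i)$.

**[Case 1: $d(Q_{i+1})\le D_i/q$ for some $0\le i<r$]** Take $H=H_i$, $U=Y\setminus H_i$ and $\theta=D_i/q$. Then

$$B-d(H)-\theta\ge\sigma(1-1/q)\,d(U).$$

For $Z\supseteq H$, we have $w_U(Z)=w_Y(Z)\ge\alpha(f(Y)-f(Z))$. Lemma 5 and the concavity of $1-e^{-x}$ give

$$f(X)\ge\big(1-e^{-\alpha\tau(1-1/q)}\big)f(Y)\ge(1-1/q)(1-e^{-\alpha\tau})f(Y).$$

**[Case 2: otherwise]** Now $d(Q_1)>D_0/q$ and $D_r\le(1-1/q)^rD_0\le D_0/q^2$. Let $R$ be the tree of the forest on $Y\setminus H_0$ that contains $Q_1$. Then $d(R)>D_0/q$ and $w_R(\emptyset)\le\alpha f(Y)/q$.

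Take $H=H_r\setminus R$, $U=Y\setminus(H_r\cup R)$ and $\theta=d(U)$. The set $H$ is closed under ancestors, and $U$ is a disjoint union of subtrees supported by $H$. Since $H$, $R$ and $U$ partition $Y$ and $d(U)\le D_r$,

$$B-d(H)-\theta\ge\sigma d(R)\ge\sigma q\,d(U).$$

For $Z\supseteq H$, Lemma 3(4) gives

$$w_U(Z)=w_{Y\setminus R}(Z)\ge(1-1/q)\alpha f(Y)-f(Z).$$

Apply Lemma 5 with $a=1$. Since $\tau\le1$, concavity gives $1-e^{-\tau q}\ge\tau(1-e^{-q})\ge\tau(1-1/q)$. Therefore

$$f(X)\ge(1-1/q)^2\alpha\tau f(Y)\ge(1-\varepsilon)(1-e^{-\alpha\tau})f(Y).$$

Lemma 4 allows the level of a call to exceed the height of the subtree, so the same proof covers every smaller depth. The last assertion follows from depth one and Lemma 1. □

Thus one run has ratio nearly $1-e^{-\alpha_fm_h}$ against the full budget, and nearly $1-e^{-\alpha_f}$ against the budget $m_hB\ge B/h$. The following example shows that a sharper analysis of the algorithms in [Qian *et al.*, 2017] could not give Theorem 1.

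**Example 1.** *Let $n=k^2$ and $B=k+1$, with $k$ large, and let $f$ be additive. One group $A$ has charge $k$ and contains $k$ elements, each of value $1$ and individual charge $1/k$. All other elements are decoys, each of value $\sqrt k$ and charge $k$.*

Here $\tilde X=\emptyset$, $\mathrm{OPT}_1=\sqrt k$ and $\mathrm{OPT}_2=k$. With $h=2$ and $\varepsilon=0.01$, Theorem 1 guarantees the value $0.46k$.

**Proposition 1.** *On Example 1, the generalized greedy algorithm obtains $\sqrt k$. With probability $1-o(1)$, POMC obtains at most $\sqrt k$ within $2^{\sqrt k}$ iterations.*

*Proof.* The greedy algorithm first takes a decoy, after which nothing fits. A decoy is also the best singleton.

POMC keeps an archive of sets that are undominated in value and cost, starting from $\emptyset$ and rejecting costs of $2B$ or more. Each iteration flips every bit of a uniformly chosen archived set independently with probability $1/n$.

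Until a bit of $A$ is flipped, the archive has at most three sets, with zero, one and two decoys. In each iteration, each of the last two types arises from $\emptyset$ with probability $\Omega(1)$, while a bit of $A$ is flipped with probability at most $1/k$. So with probability $1-o(1)$, all three types appear before any bit of $A$ is flipped.

From then on, an offspring with between $1$ and $\sqrt k$ elements of $A$ is either too expensive or dominated by the archived set with one more decoy. Flipping more than $\sqrt k$ bits of $A$ has probability at most $k^{-\sqrt k}$ per iteration. A union bound completes the proof. □

## 5 Tightness of the Guarantee

Our construction applies the symmetry technique of Vondrák [2013] at every node of a tree, in the spirit of the recursive instances of Halperin and Krauthgamer [2003]. For a cardinality constraint and a weaker submodularity ratio $\gamma$, Harshaw *et al.* [2019] proved the analogous bound $1-e^{-\gamma}$.

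We use the following inequality of Hoeffding [1963]. The mean of $k$ numbers drawn without replacement from a list in $[0,1]$ exceeds its expectation by $t$ or more with probability at most $e^{-2kt^2}$.

**Theorem 2.** *Fix $h\ge1$, $\alpha\in(0,1]$, $\sigma\ge1$ and $\varepsilon>0$. There is $\eta>0$ such that, for infinitely many $n$, some nested set-up cost with $h$ levels and some budget have the following property. For every randomized algorithm that evaluates the objective at most $\exp(\eta n^{1/h})$ times and returns a feasible $X$, there is a monotone $f$ with $\alpha_f\ge\alpha$ and $\mathrm{OPT}_h(B/\sigma)>0$ such that*

$$\mathbb E[f(X)]\le\big(1-e^{-\alpha m_h\sigma}+\varepsilon\big)\,\mathrm{OPT}_h(B/\sigma).$$

*Proof.* Choose a small $\delta>0$ and a large integer $k$. Put $L=1+\alpha^{-1}\ln(1/\delta)$ and $N=\lceil2L/\delta\rceil k$. Take a complete $N$-ary tree whose leaves have level $1$ and whose root has level $h+1$. Let $V$ be its $n=N^h$ leaves.

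Each internal node independently marks a uniformly random set of $k$ children. Let $Y$ consist of the leaves reached from the root through marked nodes.

**[The cost]** Put $C_1=1$ and

$$C_j=kC_{j-1}\,\frac{m_je^{m_{j-1}}}{m_{j-1}}=kC_{j-1}\,\frac{e^{m_{j-1}}-1}{m_{j-1}}>kC_{j-1}.$$

The leaves below a node of level $j\le h$ form a group. Its charge is $1$ if $j=1$, and $C_j-kC_{j-1}$ otherwise. Then $c(Y)=kC_h$. Set $B=\sigma kC_h$. By Lemma 2, $\mathrm{OPT}_h(B/\sigma)\ge f(Y)$ for any objective $f$.

**[The objective]** For $a\in(0,1]$, $x\in[0,1]$ and $y\ge0$, define

$$\phi_a(x)=\begin{cases}e^{-ax},&x\le\delta,\\ e^{-a\delta}(1+\delta-x),&x\ge\delta,\end{cases}\qquad \Psi_a(x,y)=1-\phi_a(x)e^{-ay}.$$

For a leaf $v$, let $f_v(S)$ be $1$ if $v\in S$ and $0$ otherwise. For an internal node $v$, let $x_v$ and $y_v$ be $1/k$ times the sum of $f_u(S)$ over its marked and unmarked children $u$, respectively. Put

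$$f_v(S)=\min\{1-\delta,\ \Psi_a(x_v,y_v)\},$$

with $a=\alpha$ at the root and $a=1$ elsewhere. Let $f$ be the function at the root.

Both partial derivatives of $\Psi_a$ are nonnegative. Wherever they are defined, each is at least $a$ times its value at any coordinatewise larger point.

Suppose the functions of the children of $v$ are monotone and submodular. Adding a given leaf then raises at most one of $x_v,y_v$, by an amount that is nonincreasing in $S$. So for $S\subseteq S'$, the increase of $\Psi_a$ at $S$ is at least $a$ times its increase at $S'$.

The increase of $f_v$ is the smaller of this increase and $\max\{0,1-\delta-\Psi_a\}$, and the latter is nonincreasing in $S$. Hence $f_v$ is monotone with submodularity ratio at least $a$. By induction, $\alpha_f\ge\alpha$.

Since $\phi_a(x)\le1+\delta-x$, we also have $f_v\ge x_v-\delta$. Therefore $f(Y)\ge1-h\delta$.

**[The marks stay hidden]** Define $g_v=f_v$ at the leaves. At internal nodes, put

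$$g_v(S)=\min\{1-\delta,\ 1-e^{-az_v}\},\qquad z_v=\frac1k\sum_{u\text{ child of }v}g_u(S).$$

These functions do not depend on the marks. Let $g$ be the one at the root.

Fix $S$. Call an internal node $v$ *bad* if $z_v<L$ and the mean of $g_u(S)$ over its marked children exceeds $\delta$. When $z_v<L$, this mean has expectation $kz_v/N\le\delta/2$. So $v$ is bad with probability at most $e^{-k\delta^2/2}$.

If no node is bad, induction on the level gives $f_v(S)=g_v(S)$ for all $v$. Indeed, either $x_v\le\delta$ and the two formulas agree, or $y_v\ge L-1$ and both equal $1-\delta$. Thus

$$\Pr[f(S)\ne g(S)]\le ne^{-k\delta^2/2}.\tag{7}$$

**[Feasible sets have small $g$-value]** We claim that, for a node $v$ of level $j\le h$, a set $S$ pays at least $(C_j/m_j)g_v(S)$ for the groups at or below $v$. This is clear if $j=1$ or if $S$ has no leaf below $v$. Otherwise, by induction, $S$ pays at least

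$$C_j-kC_{j-1}+\frac{kC_{j-1}}{m_{j-1}}z_v=\frac{C_j}{m_j}\Big(m_j+e^{-m_{j-1}}(z_v-m_{j-1})\Big)\ge\frac{C_j}{m_j}(1-e^{-z_v}).$$

The last step compares the concave function $1-e^{-z}$ with its tangent at $m_{j-1}$. Summing over the children of the root shows that a feasible $S$ has $z_{\rm root}\le m_h\sigma$. Hence $g(S)\le1-e^{-\alpha m_h\sigma}$.

Finally, consider a deterministic algorithm with at most $e^{k\delta^2/4}$ evaluations. Apply (7) to its queries and its output when run on $g$. With probability $1-o(1)$, it behaves identically on $f$ and its output has $f(X)=g(X)$. Since $f\le1$, its expected value is at most $1-e^{-\alpha m_h\sigma}+o(1)$.

By averaging, every randomized algorithm obeys this bound for some choice of marks. As $k=\Theta(n^{1/h})$ and $f(Y)\ge1-h\delta$, a sufficiently small $\delta$ proves the theorem. □

By Lemma 2 and Theorems 1 and 2, the approximation threshold for nested set-up costs with a fixed number $h$ of levels is exactly $1-e^{-\alpha_fm_h}$, measured against the true optimum.

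For general costs, the exponent in the running time must also grow linearly with $h$. This follows from a hidden-set argument as in [Svitkina and Fleischer, 2011].

**Proposition 2.** *For fixed $h\ge2$, no algorithm with $o(n^{h/2})$ cost evaluations guarantees a positive constant fraction of $\mathrm{OPT}_h$ in expectation.*

*Proof.* Let $n$ be a square, $f(S)=|S|$ and $B=h-1$. Choose a uniformly random set $R$ of size $\sqrt n$. Let $c(S)=\hat c(S)$ equal $\min\{|S|,h-1\}$ if $S\subseteq R$, and $\min\{|S|,h\}$ otherwise.

Put $h-1$ elements of $R$ on a path and attach the others to its last node. This shows $\hat c_h(R)\le h-1$, so $\mathrm{OPT}_h=\sqrt n$ for large $n$.

A fixed set $S$ has cost different from $\min\{|S|,h\}$ with probability at most $n^{-h/2}$. By a union bound over the queries and the output, the feasible set returned has at most $h-1$ elements with probability $1-o(1)$. □

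## 6 Routing Constraints

For routing costs we use a recursion of logarithmic depth and prune it to polynomial size. The two-round recursion follows Chekuri and Pál [2005]. Using overlapping clusters of polynomial total size follows Bartal and Mendel [2004]. The choice of centers by ball size is adapted from majorizing measures [Talagrand, 2005]. Lemma 3 lets these tools work without submodularity.

**Theorem 3.** *For the routing costs of Section 2 and $B>0$, a deterministic polynomial-time algorithm finds $X$ with $c(X)\le B$ such that every nonempty $Y$ with $c(Y)\le B$ satisfies*

$$f(X)\ge\Big(1-\exp\Big(-\frac{\alpha_fB}{336\,h^2\,c(Y)}\Big)\Big)f(Y),\qquad h=\lceil\log_2(2|Y|)\rceil.$$

*The factor is read as $1$ when $c(Y)=0$.*

In particular, the ratio is $\Omega(\alpha_f/\log^2(2K_c))$ against the true optimum. It is $1-e^{-\alpha_f}$ against a budget reduced by a factor $O(\log^2(2K_c))$, whereas the reduction in (3) can be $K_c$ or more.

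*Proof.* Exclude from selection all nodes with $c_v>B$. For $u\ne v$, put $\rho(u,v)=\mathrm{dist}(u,v)+(c_u+c_v)/2$, and put $\rho(v,v)=0$. This satisfies the triangle inequality. Let $\Gamma(z,s)$ be the closed $\rho$-ball of radius $s$ around $z$.

Any $X$ contained in a connected graph of $\rho$-length at most $B/2$ has $c(X)\le B$. This is clear for $|X|\le1$. Otherwise, doubling edges and shortcutting gives a cycle on $X$ of $\rho$-length at most $B$, and that length includes all node costs.

**[The algorithm]** Try all integers $1\le h\le\lceil\log_2(2n)\rceil$ and $1\le t\le n$. For $j\ge0$, put $r_j=2^{j-h}B/(42th)$.

For $0\le j\le h$, build a set of centers $N_j$ by repeatedly choosing an uncovered $z$ that maximizes $|\Gamma(z,2r_j)|$ and covering $\Gamma(z,4r_j)$. The balls $\Gamma(z,2r_j)$, $z\in N_j$, are disjoint. Every $y$ is first covered by a center $z$ with

$$\rho(y,z)\le4r_j,\qquad|\Gamma(z,2r_j)|\ge|\Gamma(y,2r_j)|.\tag{8}$$

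Define $\mathrm{Route}(S,z,j,p)$ as follows.

1. If $p<n^{-5}$, return $S$.
2. If $j=0$, return the best set $S\cup v$ with $v\in\Gamma(z,5r_0)$.
3. Twice in succession, replace $S$ by the best of the sets
$$\mathrm{Route}\Big(S,\,z',\,j-1,\ p\,\frac{|\Gamma(z',r_j)|}{|\Gamma(z,9r_j)|}\Big),\qquad z'\in N_{j-1}\cap\Gamma(z,8r_j).$$
4. Return $S$.

For each $z\in N_h$, start from $S=\emptyset$ and apply $S\leftarrow\mathrm{Route}(S,z,h,1)$ a total of $t$ times. Output the best result.

**[Time and cost]** In step 3, the balls $\Gamma(z',r_j)$ are disjoint subsets of $\Gamma(z,9r_j)$. So the values of $p$ passed on in one round sum to at most $p$. Within one top-level call, at most $2^{h+1}n^5=O(n^6)$ calls therefore pass step 1, and each makes at most $2n$ subcalls.

The elements added by a call of level $j$ are connected to $z$ by a graph of $\rho$-length at most $L_j$, where $L_0=5r_0$ and $L_j=2(L_{j-1}+8r_j)$. Thus $L_j=(16j+5)r_j$ and $tL_h\le B/2$. Every result is within the budget.

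**[The gain of one call]** Take $h=\lceil\log_2(2|Y|)\rceil$. Order $Y$ along its shortest walk, so that $\sum_i\rho(y_i,y_{i+1})\le c(Y)$. Give $y_i$ the position

$$(i-1)r_0+\sum_{l<i}\rho(y_l,y_{l+1}).$$

A *piece of level $j$* is a nonempty set consisting of all elements with positions in $[ar_j,(a+1)r_j)$, for some integer $a$. It is an interval of diameter less than $r_j$. Pieces of level zero are singletons, and every other piece splits into one or two pieces of the next lower level.

For a piece $I$ of level $j$, let $z_I$ be the center given by (8) for its first element. Every $y\in I$ then satisfies

$$\rho(y,z_I)\le5r_j,\qquad|\Gamma(z_I,2r_j)|\ge|\Gamma(y,r_j)|.\tag{9}$$

The centers of the subpieces of $I$ are thus within $8r_j$ of $z_I$, so step 3 tries them.

Let $p_I$ be the value of $p$ obtained by following these centers from level $h$ down to $I$. Fix $y\in I$ and put $b_i=|\Gamma(y,r_i)|\in[1,n]$. By (9),

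$$p_I\ge\prod_{i=j+1}^h\frac{b_{i-1}}{b_{i+4}}=\prod_{s=0}^4\frac{b_{j+s}}{b_{h+s}}\ge n^{-5}.$$

So none of these calls is stopped in step 1.

We claim that $\mathrm{Route}(S,z_I,j,p_I)$ gains at least $w_I(S)/(j+1)$ for every $S$. For $j=0$, this is Lemma 3(1). For $j\ge1$, let $I_1,I_2$ be the subpieces, with $I_2$ possibly empty, and let $g_1,g_2$ be the gains of the two rounds. Induction and Lemma 3(3) give

$$jg_1\ge w_{I_1}(S),\qquad jg_2\ge w_{I_2}(S)-g_1.$$

Adding these inequalities proves the claim.

**[The choice of $t$]** All positions are less than $c(Y)+r_h/2$. Put $\beta=B/(84h\,c(Y))$, possibly infinite. We must show $f(X)\ge(1-e^{-\alpha\beta/(4h)})f(Y)$.

If $\beta\ge1$, take $t=\min\{n,\lfloor\beta\rfloor\}$. Then $r_h\ge2c(Y)$, so $Y$ is a single piece. By the claim and Lemma 3(2), each call closes at least a fraction $\alpha/(2h)$ of the remaining gap to $f(Y)$. If $t<n$, then $t\ge\beta/2$ and the bound follows. If $t=n$, the value $f(Y)$ is reached, since until then every call adds a new element.

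If $\beta<1$, take $t=1$, so that $r_h=2\beta c(Y)$. There are at most $c(Y)/r_h+3/2\le2/\beta$ pieces of level $h$. One of them has $w_I(\emptyset)\ge\alpha\beta f(Y)/2$, and its call gains at least $\alpha\beta f(Y)/(4h)$. This suffices because $x\ge1-e^{-x}$. □

## 7 Conclusion

The benchmark of Qian *et al.* [2017] lies at or below the first level of a hierarchy that accounts for shared costs. At each fixed level $h$, the best ratio obtainable with polynomially many evaluations is $1-e^{-\alpha_fm_h}$, up to an arbitrarily small error. Our algorithms have large exponents, and we make no claim about their practical speed. For routing costs, we leave open whether a single logarithm, as known for submodular objectives, suffices in polynomial time when $\alpha_f<1$.
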